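# Honest Plausible GMM: The Price of a Single Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible GMM replaces a bound on the violation of moment conditions by a prior on the violation. For one target parameter, a suitable prior is known to reproduce the optimal bias-aware confidence interval. A posterior, however, is used for many targets. We ask by what factor intervals must lengthen when one prior is to give valid 90% and 95% confidence intervals for each linear target. In the Gaussian limit experiment, this price is at least a constant times the distortion with which a norm determined by the model embeds in $L_{1/2}$. The bound holds for every data-dependent distribution on the parameter. A proper prior attains it, up to a constant, when the model is exactly identified or sampling error is small. With $k$ parameters, $q$ moments and an $\ell_p$ bound on the violation, the worst-case price has exact order $k^{1/p-1/2}$ for $p\le2$ and $\min(k,q-k+1)^{1/2-1/p}$ for $p\ge2$. For separate bounds on the moments of an exactly identified model, independent Cauchy priors give valid 95% intervals that are at most 2.55 times as long as the bias-aware ones, in every dimension.

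## 1. Introduction

A researcher who doubts a set of moment conditions can express the doubt in two ways. She can assume that the violation $\mu$ lies in a set $\mathcal C$ and report intervals that are valid for every $\mu\in\mathcal C$. Or she can place a prior on $\mu$ and report a posterior. Conley, Hansen and Rossi (2012) consider both routes for instrumental variables. For GMM, Armstrong and Kolesár (2021; AK) develop the first route, building on Donoho (1994). Chernozhukov, Hansen, Kong and Wang (2025; CHKW) develop the second, under the name plausible GMM, building on Chernozhukov and Hong (2003).

CHKW also connect the two. Fix a scalar target and a linear estimator of it. They show that a prior on the two least favorable points of $\mathcal C$, updated with that estimator, returns the AK interval as a credible interval. This prior changes with the target. In practice one simulates a single posterior and reads from it the coefficients, contrasts and counterfactuals of interest, often at more than one level.

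This paper asks whether a single prior can do the work of the bound $\mathcal C$. We call a prior *honest* if its 90% and 95% credible intervals for each linear target are valid confidence intervals over $\mathcal C$. Its *price* is the largest ratio, over targets, of their expected length to the AK length. Coverage is required for each target separately, so no multiplicity correction is involved.

The answer depends on the shape of $\mathcal C$ and on the number of overidentifying restrictions. We first bound the price from below by the distortion of an explicit norm into $L_{1/2}$, and construct priors that match the bound in two leading cases. We then find the exact worst-case order of the price for all $\ell_p$ balls, the family used by AK. Ellipsoids have bounded price. An $\ell_1$ budget has price of order $\sqrt k$ even under exact identification. A box has bounded price under exact identification, although Gaussian priors then pay $\sqrt k$. With $r$ overidentifying restrictions, the worst-case price of a box rises to order $\sqrt{\min(k,r+1)}$. The lower bounds also apply to data-dependent priors, tempered posteriors and bootstrap distributions.

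Several strands of work compare credible and confidence sets. Moon and Schorfheide (2012) show that credible sets under partial identification typically lie strictly inside the identified set. Giacomini and Kitagawa (2021) restore coverage by using a set of priors. Closest in aim are Müller and Norets (2016), who prove the existence of a prior under which a given type of credible set has frequentist coverage at a given level. We require this of all one-dimensional marginals and determine what it costs. Andrews, Barnhard and Carlson (2026) and Kline (2026) treat misspecification as random and obtain coverage on average, as do CHKW. Our coverage holds at each $\mu\in\mathcal C$.

Our question is also related to the plug-in problem. Bickel and Ritov (2003) and Ritov, Bickel, Gamst and Kleijn (2014) show that an estimator or posterior with the optimal global rate can fail for some linear functionals. Knapik, van der Vaart and van Zanten (2011) study coverage of linear functionals under Gaussian priors. We impose no global loss, and our obstruction is present even when one point estimator is optimal for all targets. It concerns how the spread of a single distribution can vary with direction. We know of no earlier bounds on this price.

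The proofs borrow from Banach space theory. We adapt the exhaustion argument of Nikishin (1970) and the extremal basis of Lewis (1978). The hard Jacobians come from Kashin (1977), and their use follows the idea of Figiel and Johnson (1980) that large sections of a cube are poorly behaved. Using Cauchy variables to propagate interval bounds is an idea we take from Kreinovich and Ferson (2004).

Section 2 sets up the problem, and Section 3 works through the box. Section 4 states the general results, Section 5 concludes, and Section 6 contains the proofs.

## 2. The Approach: Main Ideas

### 2.1. Plausible GMM in the limit experiment

We observe
$$
Y=G\theta+\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \theta\in\mathbb R^k,\quad \mu\in\mathcal C. \tag{1}
$$
The $q\times k$ matrix $G$ has rank $k$, $\Omega$ is positive definite, and $\mathcal C\subset\mathbb R^q$ is compact, convex and symmetric about zero. All three are known. We write $r=q-k$. This is the limit experiment for locally misspecified GMM, with $Y$ the scaled sample moment and $-G$ the Jacobian.

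With a flat prior on $\theta$ and a probability measure $\pi$ on $\mu$, the plausible GMM posterior is
$$
p(\theta\mid Y)\propto\int \exp\Big\{-\tfrac12(Y-G\theta-\mu)^\top\Omega^{-1}(Y-G\theta-\mu)\Big\}\,\pi(d\mu). \tag{2}
$$
It is proper for every $\pi$. We allow $\pi$ to depend on $(\mathcal C,G,\Omega)$ and to put mass outside $\mathcal C$. Section 4.5 shows that (2) is the limit of the finite-sample quasi-posterior for every local prior, including heavy-tailed ones.

### 2.2. The benchmark

A target is $h^\top\theta$ with $h\ne0$. If $G^\top w=h$, the estimator $w^\top Y$ has worst-case bias and standard deviation
$$
b(w)=\max_{\mu\in\mathcal C}w^\top\mu,\qquad \sigma(w)=(w^\top\Omega w)^{1/2}.
$$
Let $\mathrm{cv}_\alpha(t)$ be the $1-\alpha$ quantile of $|\mathcal N(t,1)|$. The AK interval has half-length
$$
\ell_\alpha(h)=\min_{G^\top w=h}\sigma(w)\,\mathrm{cv}_\alpha\big(b(w)/\sigma(w)\big).
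$$
It is convenient to work with the norms
$$
N(w)=b(w)+\sigma(w),\qquad \omega(h)=\min_{G^\top w=h}N(w).
$$
Since $t+\Phi^{-1}(1-\alpha)\le \mathrm{cv}_\alpha(t)\le t+\Phi^{-1}(1-\alpha/2)$,
$$
\omega(h)\le\ell_\alpha(h)\le2\,\omega(h)\qquad\text{for }\alpha\in\mathcal A:=\{0.05,\,0.10\}. \tag{3}
$$

### 2.3. Honest priors and their price

A *report* is any Markov kernel $\Pi(\cdot\mid Y)$ from the data to distributions on $\mathbb R^k$. Every posterior is a report. Let $I_\alpha(h)$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $h^\top X$, where $X\sim\Pi(\cdot\mid Y)$. The report is *honest* if
$$
\mathbb P_{\theta,\mu}\{h^\top\theta\in I_\alpha(h)\}\ge1-\alpha
\qquad\text{for all }h\neq0,\ \theta\in\mathbb R^k,\ \mu\in\mathcal C,\ \alpha\in\mathcal A .
$$
Define
$$
\rho=\inf_{\pi}\ \sup_{h,\theta,\mu,\alpha}\frac{\mathbb E_{\theta,\mu}|I_\alpha(h)|}{2\ell_\alpha(h)},
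\qquad
\underline\rho=\inf_{\Pi}\ \sup_h\frac{\mathbb E_{0,0}|I_{0.05}(h)|}{2\ell_{0.05}(h)} .
$$
The first infimum is over priors whose posterior (2) is honest. The second is over all honest reports, and it measures length only at one correctly specified point. Thus $\underline\rho\le\rho$. We prove upper bounds for $\rho$ and lower bounds for $\underline\rho$.

For an honest report to have a small price, the spread of $h^\top X$ must be comparable to $\omega(h)$ in every direction. For Gaussian $X$, the spread is a Euclidean norm of $h$. For stable $X$, it can be the $\ell_1$ norm. No distribution produces the $\ell_\infty$ norm at two levels at once, up to a dimension-free factor. The problem is to find which norms can be produced, and which norms $\omega$ arise from moment condition models.

## 3. Illustration: Separate Bounds on the Moments

In their 401(k) application, CHKW compare uniform and Gaussian priors with AK intervals in an exactly identified model where $\mathcal C$ is a box. Consider first $G=I_k$, $\Omega=\epsilon^2I_k$ and $\mathcal C=[-1,1]^k$.

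The uniform prior on $\mathcal C$ is not honest for small $\epsilon$. For $h=(1,\dots,1)^\top$ its interval has length of order $\sqrt k$, while the bias can equal $k$.

A Gaussian prior can be honest, but it is expensive. Its 95% half-length $x(h)$ is a Euclidean norm, and honesty forces $x(h)\ge|h|_1$. Averaging $x(h)^2$ over sign vectors $h$ gives $\sum_jx(e_j)^2\ge k^2$. Some coordinate therefore has half-length at least $\sqrt k$, while the AK half-length is at most $1+2\epsilon$.

Cauchy priors avoid both problems, because the scales of independent Cauchy variables add in the same way as worst-case biases.

**Proposition 1 (Cauchy priors).** *Let $q=k$ and $\mathcal C=\{B\gamma:|\gamma|_\infty\le1\}$ for any matrix $B$. Take the prior $\mu=B\gamma$, where the $\gamma_j$ are independent centered Cauchy variables with scale $1/5$. For every $G$, $\Omega$ and $h$, the 95% credible interval contains the 95% AK interval and is at most $2.55$ times as long.*

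*Proof.* See Appendix 6.5.

This prior uses neither $G$, $\Omega$ nor the target. Theorem 2 shows that no prior has a comparable guarantee, at the two levels, in all overidentified models.

## 4. Theoretical Results

### 4.1. Notation

We write $|x|_p$ for the $\ell_p$ norm and $\|x\|=|x|_2$. The relations $\lesssim$ and $\asymp$ hide only universal constants. For a random variable $V$, put $\|V\|_{1/2}=(\mathbb E|V|^{1/2})^2$.

Let $K=\mathcal C+\Omega^{1/2}\{x:\|x\|\le1\}$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. The support function of $K$ is $N$, so convex duality gives
$$
\omega(h)=\max\{h^\top\theta:G\theta\in K\}. \tag{4}
$$

### 4.2. The price as a distortion

Let $D=D(\omega)$ be the infimum of the numbers $A$ for which some random vector $Z$ in $\mathbb R^k$ satisfies
$$
\omega(h)\le\|h^\top Z\|_{1/2}\le A\,\omega(h)\qquad\text{for all }h. \tag{5}
$$
This is the distortion of the best linear embedding of $(\mathbb R^k,\omega)$ in $L_{1/2}$. Also let
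$$
\kappa=\mathbb E\min_\theta\|\varepsilon-G\theta\|_K ,
$$
which measures the sampling noise in the overidentifying restrictions.

**Theorem 1 (Price and distortion).** *For all $\mathcal C$, $G$ and $\Omega$,*
$$
D\ \lesssim\ \underline\rho\ \le\ \rho\ \lesssim\ (1+\kappa)\,D,\qquad\text{and}\qquad\kappa\le\sqrt r .
$$

*Proof.* See Appendix 6.2.

Hence $\underline\rho\asymp\rho\asymp D$ whenever $\kappa\le1$. This covers every exactly identified model. It also covers every model in which $\mathcal C$ has nonempty interior and $\Omega=\Sigma/T$ with $T$ large, since $\kappa\to0$ in that case. In these settings, reports more general than plausible GMM posteriors gain at most a constant factor.

### 4.3. Sharp worst-case rates

For $1\le p\le\infty$, put
$$
R_p(k,q)=\begin{cases}k^{1/p-1/2},&1\le p\le2,\\[2pt] \min(k,\,q-k+1)^{1/2-1/p},&2\le p\le\infty.\end{cases}
$$

**Theorem 2 (Sharp rates).** *Let $q\ge k\ge1$.*

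*(i) For all $\mathcal C$, $G$ and $\Omega$, some Gaussian prior is honest with price $\lesssim\sqrt k$.*

*(ii) If $\mathcal C=\{B\gamma:|\gamma|_p\le1\}$, then $\rho\lesssim R_p(k,q)$ for all $B$, $G$ and $\Omega$.*

*(iii) If $\mathcal C=\{\mu\in\mathbb R^q:|\mu|_p\le1\}$, there is a $G$ such that $\underline\rho\gtrsim R_p(k,q)$ for all sufficiently small $\Omega$.*

*Thus (ii) is sharp for every $(k,q,p)$. Taking $p=1$ shows that (i) is sharp for every $(k,q)$.*

*Proof.* See Appendix 6.3.

For a box, the advantage of heavy-tailed priors over Gaussian ones shrinks as overidentifying restrictions are added. In the worst case it is gone at $q=2k$. The hard Jacobians are not exceptional: when $q=2k$, the proof applies to a uniformly random column space of $G$ with probability tending to one as $k$ grows.

CHKW report highest posterior density (HPD) regions. In Proposition 1 and Theorem 2(i)–(ii), each marginal posterior is a normal law convolved with a symmetric stable law. It is symmetric and unimodal, so HPD and equal-tailed intervals coincide. The lower bounds in Theorems 1 and 2 also hold for HPD regions of the marginal densities, with length read as diameter; see the end of Appendix 6.2.

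### 4.4. Honesty at a single level

It is natural to ask whether the lower bounds are an artifact of requiring two levels. Let $\rho_{95}$ be defined like $\rho$, with $\mathcal A=\{0.05\}$.

**Theorem 3 (One level).** *For $q=k\ge2$,*
$$
k^{1/4}\ \lesssim\ \sup_{\mathcal C,G,\Omega}\rho_{95}\ \lesssim\ (k\log k)^{1/4}.
$$

*Proof.* See Appendix 6.4.

The exponent falls from $1/2$ to $1/4$, but the price still diverges. The prior behind the upper bound puts slightly less than 5% of its mass very far away. It is therefore useless at higher levels such as 99%, which is why our main definition uses two levels.

### 4.5. Link to the finite-sample quasi-posterior

Let $\widehat m(\theta)$ be a sample moment based on $T$ observations, and let $\widehat\Omega(\theta)$ be a positive definite variance estimator. The quasi-posterior of CHKW is proportional to the prior times
$$
\exp\{-\tfrac T2(\widehat m(\theta)-\mu)^\top\widehat\Omega(\theta)^{-1}(\widehat m(\theta)-\mu)\}.
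$$

**Assumption 1 (Local misspecification).** The dimensions are fixed, and $\theta_0$ is interior to $\Theta$.

(i) For some $m$ with $m(\theta_0)=0$ and some $c>0$, we have $\|m(\theta)-m(\theta')\|\ge c\|\theta-\theta'\|$ on $\Theta$. Both $\sup_\Theta\sqrt T\|\widehat m-m\|$ and $\sup_\Theta\|\widehat\Omega\|$ are $O_p(1)$.

(ii) With $Y_T=\sqrt T\widehat m(\theta_0)$, and uniformly over bounded $t$, we have $\sqrt T\widehat m(\theta_0+t/\sqrt T)=Y_T-Gt+o_p(1)$ and $\widehat\Omega(\theta_0+t/\sqrt T)\to_p\Omega$.

(iii) Under the prior, $\sqrt T\mu\sim\pi$ independently of $\theta$. The prior density of $\theta$ is bounded, and it is continuous and positive at $\theta_0$.

**Proposition 2 (Convergence for arbitrary local priors).** *Under Assumption 1, for any probability measure $\pi$, the total variation distance between the quasi-posterior of $\sqrt T(\theta-\theta_0)$ and the posterior (2) at $Y=Y_T$ tends to zero in probability.*

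*Proof.* See Appendix 6.6.

This routine extension of the usual argument is included because our priors need not have moments.

## 5. Conclusion

A prior can reproduce a bound on misspecification for one target, but not always for all targets. The substitution costs a constant factor for ellipsoids, and for boxes under exact identification if Cauchy priors are used. For $\ell_1$ budgets and for heavily overidentified models with box constraints, every honest distribution on the parameter may have to lose a factor of order $\sqrt k$ on some target.

The constants in Theorems 1–3 are far from optimized, so these results describe growth with dimension and are not numerical guides. We have not determined the price of each individual model when $\kappa$ is large, and a factor $(\log k)^{1/4}$ remains open in Theorem 3.

## 6. Appendix: Proofs

We use the following standard fact (Samorodnitsky and Taqqu, 1994, Chapter 3). If $0<s\le2$ and $J:\mathbb R^k\to L_s$ is linear, then $h\mapsto\exp(-\|Jh\|_s^s)$ is the characteristic function of a random vector $\xi$. Thus $h^\top\xi$ has the law of $\|Jh\|_sS_s$, where $\mathbb Ee^{itS_s}=e^{-|t|^s}$.

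### 6.1. Three lemmas

**Lemma 1 (Adding stable noise).** *Let $X_0$ be a draw from the posterior under a prior $\pi_0$. Let $\xi$ satisfy $h^\top\xi\sim n(h)S_s$ for all $h$, with $s\in[1/2,2]$. Suppose that*
$$
\mathbb E_{\theta,\mu}|h^\top(X_0-\theta)|\le n(h)\le A\,\omega(h)\qquad\text{for all }h,\ \theta,\ \mu\in\mathcal C.
$$
*If $\mu_0\sim\pi_0$ is independent of $\xi$, then the law of $\mu_0+300\,G\xi$ is an honest prior with price $\lesssim A$.*

*Proof.* Shifting the prior by $Ga$ shifts the posterior (2) by $-a$ and leaves its normalizing constant unchanged. The new posterior is therefore the law of $X_0-300\xi$ given $Y$, with $\xi$ independent of $(X_0,Y)$. Fix $h$, and write $V=h^\top(X_0-\theta)$ and $n=n(h)$.

The density of $S_s$ is at most $\Gamma(1+1/s)/\pi\le2/\pi$. Hence $\mathbb P(300S_s>40)\ge0.4$. By two applications of Markov's inequality, the event $\{\mathbb P(|V|>40n\mid Y)\le1/2\}$ has probability at least $0.95$. On this event the posterior has mass at least $0.2$ strictly on each side of $h^\top\theta$, so both intervals cover.

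The laws of $S_s$, $s\in[1/2,2]$, are tight. Choose a universal $x_0$ with $\mathbb P(|S_s|>x_0)\le0.01$. The posterior has mass at most $0.02$ outside
$$
h^\top\theta\pm\big(100\,\mathbb E[\,|V|\mid Y]+300x_0n\big).
$$
Both intervals lie in this range, so their expected length is $\lesssim n$. Now use (3). ∎

**Lemma 2 (Linear centers).** *If $LG=I_k$, some centered Gaussian prior satisfies $\mathbb E_{\theta,\mu}|h^\top(X_0-\theta)|\le3N(L^\top h)$ for all $h$, $\theta$ and $\mu\in\mathcal C$.*

*Proof.* Put $P=I-GL$ and take the prior $\mathcal N(0,\tau^2PP^\top)$. The posterior is $\mathcal N(L_\tau Y,V_\tau)$, where $L_\tau$ is the generalized least squares matrix for the variance $\Omega+\tau^2PP^\top$. Since $LP=0$, the Gauss–Markov theorem gives
$$
V_\tau=L_\tau(\Omega+\tau^2PP^\top)L_\tau^\top\le L\Omega L^\top .
$$
Hence $L_\tau-L=L_\tau P\to0$ as $\tau\to\infty$. The expectation in the statement is at most $N(L_\tau^\top h)+\sigma(L^\top h)$. For large $\tau$ this is at most $3N(L^\top h)$, uniformly in $h$. ∎

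The next lemma is the argument of Lewis (1978), arranged to cover quotients as well as subspaces.

**Lemma 3 (Extremal basis).** *Let $1<s<\infty$ and let $\mathcal V$ be a finite-dimensional vector space. Let $J:\mathcal V\to L_s$ be linear and injective, and let $H:\mathcal V\to\mathbb R^d$ be linear and onto. There are linear maps $U:\mathbb R^d\to\mathcal V$ and $\Lambda:L_s\to\mathbb R^d$ such that $M=HU$ is invertible, $\Lambda J=M^{-1}H$, and*
$$
\|JUx\|_s\le d^{(1/s-1/2)_+}\|x\|,\qquad \|\Lambda f\|\le d^{(1/2-1/s)_+}\|f\|_s .
$$

*Proof.* Given $U$, put $f_i=JUe_i$ and $F=(\sum_if_i^2)^{1/2}$. Minimize $\int F^s$ subject to $\det(HU)=1$. A minimizer exists because $U\mapsto\|F\|_s$ is a norm. Rescale it so that $\int F^s=d$.

The objective is continuously differentiable. The Lagrange condition states that, for some $\lambda$ and every direction $U_1$,
$$
\sum_i\int F^{s-2}f_i\,(JU_1e_i)=\lambda\operatorname{tr}(M^{-1}HU_1),
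$$
with integrands set to zero where $F=0$. Taking $U_1=U$ gives $\lambda=1$. Define $(\Lambda f)_i=\int F^{s-2}f_if$. Taking $U_1x=x_iw$ for $w\in\mathcal V$ gives $\Lambda J=M^{-1}H$, and therefore $\Lambda JU=I$.

Let $\nu$ be the measure with density $F^s$, which has total mass $d$, and let $g_x=JUx/F$. Then $|g_x|\le\|x\|$ and $\int g_x^2\,d\nu=x^\top\Lambda JUx=\|x\|^2$. Hölder's inequality for $t\le2$ and the pointwise bound for $t\ge2$ give
$$
\|g_x\|_{L_t(\nu)}\le d^{(1/t-1/2)_+}\|x\|.
$$
The first claim follows because $\|JUx\|_s=\|g_x\|_{L_s(\nu)}$. For the second, let $1/s+1/s'=1$ and note that
$$
x^\top\Lambda f=\int F^{s-1}g_xf\le\|g_x\|_{L_{s'}(\nu)}\|f\|_s .\qquad∎
$$

### 6.2. Proof of Theorem 1

**Lower bound.** Write $\mathbb P_0$ for the law under $\theta=0$, $\mu=0$. Let $\Pi$ be an honest report with $\mathbb E_0|I_{0.05}(h)|\le R\,\omega(h)$ for all $h$. By (3), it suffices to show $D\lesssim R$. Let $X\sim\Pi(\cdot\mid Y)$ and put $M=10^4R$.

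*Step 1: every marginal is spread out.* Let $\omega(h)=1$. By (4), there is $\theta_h$ with $h^\top\theta_h=1$ and $G\theta_h=c+\Omega^{1/2}z$, where $c\in\mathcal C$ and $\|z\|\le1$.

For $|t|\le1/4$, consider the parameter $(\theta,\mu)=(t\theta_h,-tc)$. Its target equals $t$, and $Y\sim\mathcal N(t\Omega^{1/2}z,\Omega)$. This law is within $2\Phi(1/8)-1<0.1$ of $\mathbb P_0$ in total variation. Honesty gives $\mathbb P_0\{t\in I_{0.10}(h)\}\ge0.8$. Taking $t=\pm1/4$,
$$
\mathbb P_0\big\{\Pi(|h^\top X|\ge1/4\mid Y)\ge0.10\big\}\ge0.6. \tag{6}
$$

*Step 2: every marginal has limited tail mass.* Let $\omega(u)\le1$ and $u\ne0$. The interval $I_{0.05}(u)$ contains zero with $\mathbb P_0$-probability at least $0.95$. Its length is at most $20R$ with probability at least $0.95$. Hence
$$
\mathbb P_0\big\{\Pi(|u^\top X|>20R\mid Y)\le0.05\big\}\ge0.9. \tag{7}
$$
This also holds trivially for $u=0$.

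*Step 3: far tails in different directions nearly coincide.* Let $(h_i)$ be a countable family with $\sum_i\omega(h_i)\le1$. Let $\mathcal B$ be a Borel subset of $\{x:\sup_i|h_i^\top x|>M\}$. We claim that
$$
\mathbb P_0\{\Pi(\mathcal B\mid Y)\le0.07\}\ge0.8. \tag{8}
$$
Put $u=\sum_iv_ih_i$, where the $v_i$ are uniform on $[-1,1]$, independent of each other and of $Y$. Then $\omega(u)\le1$. For $x\in\mathcal B$, choose $i$ with $|h_i^\top x|>M$ and condition on the other $v_j$. This shows $\mathbb P(|u^\top x|\le20R)\le20R/M=0.002$.

By Fubini's theorem and Markov's inequality,
$$
\Pi(\mathcal B\cap\{|u^\top x|\le20R\}\mid Y)\le0.02
$$
with probability at least $0.9$ over $(u,Y)$. Combining this with (7) gives $\Pi(\mathcal B\mid Y)\le0.07$ with probability at least $0.8$. That event does not involve $u$, which proves (8).

*Step 4: removing the far tails.* Let $\nu$ be the unconditional law of $X$ under $\mathbb P_0$. Call a Borel set $\mathcal E$ *bad* if $\nu(\mathcal E)>0$ and there is an $h$ with
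$$
\omega(h)\le\nu(\mathcal E),\qquad |h^\top x|>M\ \text{ for all }x\in\mathcal E .
$$
Take a maximal family of disjoint bad sets. It is countable, and the corresponding vectors satisfy $\sum_i\omega(h_i)\le1$. Its union $\mathcal B$ therefore satisfies (8). Put $Z=X\,\mathbf 1\{X\notin\mathcal B\}$.

Let $\omega(h)=1$ and $t\ge1$. The set $\mathcal B^c\cap\{|h^\top x|>Mt\}$ has $\nu$-measure less than $1/t$. Otherwise it would be bad, with vector $h/t$, contradicting maximality. Integrating this tail bound gives
$$
\mathbb E|h^\top Z|^{1/2}\le2\sqrt M .
$$
On the other hand, the events in (6) and (8) occur together with probability at least $0.4$. Hence $\mathbb P(|h^\top Z|\ge1/4)\ge0.4\times0.03$, and $\mathbb E|h^\top Z|^{1/2}\ge0.006$. A fixed multiple of $Z$ therefore satisfies (5) with $A\lesssim R$.

**Upper bound.** Put $L=(G^\top\Omega^{-1}G)^{-1}G^\top\Omega^{-1}$ and $P=I-GL$, so that $L\varepsilon$ and $P\varepsilon$ are independent. Let $d(x)=\min_\theta\|x-G\theta\|_K$, and let $\vartheta(x)$ be a measurable minimizer. The function $d$ is a seminorm with $d(x)=d(Px)\le\|\Omega^{-1/2}Px\|$. Since $\|\Omega^{-1/2}P\varepsilon\|^2\sim\chi^2_r$, we obtain $\kappa\le\sqrt r$.

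Let $\pi_0$ be the law of $U-G\vartheta(U)$, where $U\sim\mathcal N(0,\tau^2P\Omega P^\top)$. Under this prior,
$$
PY=U+P\varepsilon,\qquad LY=\theta-\vartheta(U)+L\varepsilon .
$$
Because $\theta$ has a flat prior, only the first equation is informative about $U$. Let $\lambda=\tau^2/(1+\tau^2)$ and let $\varepsilon'$ be an independent copy of $\varepsilon$. A posterior draw is then
$$
\widetilde U=\lambda PY-\sqrt\lambda\,P\varepsilon',\qquad X_0=L(Y-\varepsilon')+\vartheta(\widetilde U).
$$

Now let $Y$ follow (1) with $\mu\in\mathcal C$, and put $e_\tau=\widetilde U-P(Y-\varepsilon')$. Then $\mathbb E\|e_\tau\|_K\to0$ as $\tau\to\infty$, uniformly in $\theta$ and $\mu\in\mathcal C$. Moreover,
$$
G(X_0-\theta)=\mu+\varepsilon-\varepsilon'+e_\tau-\{\widetilde U-G\vartheta(\widetilde U)\}.
$$
The term in braces has $K$-norm $d(\widetilde U)\le1+d(\varepsilon)+d(\varepsilon')+\|e_\tau\|_K$. Multiply by $w^\top$, where $G^\top w=h$ and $N(w)=\omega(h)$. For large $\tau$ this gives
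$$
\mathbb E|h^\top(X_0-\theta)|\le b(w)+2\sigma(w)+N(w)\big(1+2\kappa+2\,\mathbb E\|e_\tau\|_K\big)\le(4+2\kappa)\,\omega(h).
$$
Given $Z$ satisfying (5), apply Lemma 1 with $s=1/2$ and $n(h)=(4+2\kappa)\|h^\top Z\|_{1/2}$. ∎

**HPD regions.** Only the last sentence of Step 1 needs a new argument. Each $t\in[-1/4,1/4]$ lies in the 90% region with $\mathbb P_0$-probability at least $0.8$. By Fubini's theorem and Markov's inequality, the region has Lebesgue measure at least $1/4$ with probability at least $0.6$. The marginal density is then at most 4 on the complement, which has mass $0.10$. Hence $\Pi(|h^\top X|\ge1/800\mid Y)\ge0.09$ on this event. Since $0.09>0.07$, Step 4 goes through with different constants.

### 6.3. Proof of Theorem 2

**Step 1: reduction to an $L_s$ norm.** We find $1<s<\infty$ and a linear map $J:\mathbb R^q\to L_s$ with $\|Jw\|_s\asymp N(w)$.

For (i), choose finitely many $x_j\in K$ with $N(w)\le2\max_j|w^\top x_j|$. Put $Jw=(w^\top x_j)_j$ and take $s$ large.

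For (ii), we have $b(w)=|B^\top w|_{p'}$, where $1/p+1/p'=1$. Take $s=p'$ when $1<p<\infty$. At the endpoints, take $s$ on the same side of 2 as $p'$, and close enough to $p'$ that the two norms of $B^\top w$ differ by a factor of at most 2. On the disjoint union of a finite set and a probability space, put
$$
Jw=(B^\top w,\ c_s\,w^\top\varepsilon),\qquad c_s=(\mathbb E|\mathcal N(0,1)|^s)^{-1/s}.
$$
Then $\|Jw\|_s^s=|B^\top w|_s^s+\sigma(w)^s$, and $|1/s-1/2|\le|1/p-1/2|$.

**Step 2: the bound in terms of $k$.** Apply Lemma 3 with $\mathcal V=\mathbb R^q$ and $H=G^\top$. Put $L^\top=UM^{-1}$, so that $LG=I_k$, and put $n(h)=k^{(1/s-1/2)_+}\|M^{-1}h\|$. If $G^\top w=h$, then $M^{-1}h=\Lambda Jw$. Therefore
$$
N(L^\top h)\lesssim n(h)\lesssim k^{|1/s-1/2|}\,\omega(h).
$$
The norm $n$ is Euclidean. Apply Lemma 2, and then Lemma 1 with a Gaussian $\xi$ whose scale is a universal multiple of $n$. The resulting prior is Gaussian and honest, with price $\lesssim k^{|1/s-1/2|}$. This proves (i), and it proves (ii) when $p\le2$ or $k\le r+1$.

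**Step 3: the bound in terms of $r$.** Let $p\ge2$, so that $s\le2$. If $r\ge1$, apply Lemma 3 to $\mathcal V=\ker G^\top$, with $H$ any isomorphism onto $\mathbb R^r$. Define $Qw=U\Lambda Jw$ for all $w\in\mathbb R^q$. Then $Q$ is a projection onto $\ker G^\top$, and $\|JQw\|_s\le r^{1/s-1/2}\|Jw\|_s$. If $r=0$, put $Q=0$.

The vector $w-Qw$ depends on $w$ only through $h=G^\top w$. Call it $L^\top h$. Then $LG=I_k$ and
$$
N(L^\top h)\asymp\|JL^\top h\|_s\lesssim(r+1)^{1/s-1/2}\omega(h).
$$
Apply Lemma 2, and then Lemma 1 with an $s$-stable $\xi$ whose scale is a universal multiple of $\|JL^\top h\|_s$. This completes (ii).

**Step 4: the lower bound for $p\le2$.** In (iii), take $\Omega$ so small that $\sigma(w)\le|w|_{p'}$ for all $w$. Then $\omega_0\le\omega\le2\omega_0$, where
$$
\omega_0(h)=\min\{|w|_{p'}:G^\top w=h\}.
$$
By Theorem 1, it suffices to show $A\gtrsim R_p(k,q)$ whenever $Z$ satisfies (5) with $\omega_0$ in place of $\omega$.

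For $p\le2$, take $G=(I_k,0)^\top$, so that $\omega_0(h)=|h|_{p'}$. Let $h$ have independent random signs. Khintchine's inequality and the power mean inequality give
$$
(Ak^{1/p'})^{1/2}\ge\mathbb E|h^\top Z|^{1/2}\gtrsim\mathbb E\|Z\|^{1/2}\ge k^{1/4}\cdot\frac1k\sum_j\mathbb E|Z_j|^{1/2}\ge k^{1/4}.
$$
Hence $A\gtrsim k^{1/p-1/2}$.

**Step 5: the lower bound for $p\ge2$.** The case $r=0$ follows from $A\ge1$. Otherwise let $m=\min(k,r)$. By Kashin (1977), there is an $m$-dimensional subspace of $\mathbb R^{2m}$ on which $|z|_1\gtrsim\sqrt m\,\|z\|$. A uniformly random subspace has this property with probability tending to one.

Let the columns of $G_0$ be an orthonormal basis of this subspace. Denote its rows by $g_1^\top,\dots,g_{2m}^\top$, so that $\|g_j\|\le1$. Let $G$ be $\operatorname{diag}(G_0,I_{k-m})$ with $r-m$ zero rows appended. We consider only targets supported on the first $m$ coordinates, so we may take $h,Z\in\mathbb R^m$ and replace $G$ by $G_0$.

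Hölder's inequality gives $|z|_1^{3/2}\le\|z\|\sum_j|z_j|^{1/2}$. Applied to $z=G_0Z$, it yields
$$
\sum_j|g_j^\top Z|^{1/2}\gtrsim m^{3/4}\|Z\|^{1/2}.
$$
Since $\omega_0(g_j)\le1$, each summand has expectation at most $A^{1/2}$. Hence
$$
\mathbb E\|Z\|^{1/2}\lesssim m^{1/4}A^{1/2}. \tag{9}
$$

We next show that $\omega_0$ is large in most directions, by a volume argument as in Gluskin (1981). If $G_0^\top w=h$ has a solution with $|w|_1\le t$, then it has such a solution with at most $m$ nonzero entries. The set of these $h$ is thus covered by $\binom{2m}m\le4^m$ cross-polytopes. By Hadamard's inequality, each has volume at most $(2t)^m/m!$. The standard Gaussian measure of the set is therefore at most
$$
(2\pi)^{-m/2}\frac{(8t)^m}{m!}\le\Big(\frac{8et}{\sqrt{2\pi}\,m}\Big)^m\le\frac12\qquad\text{for }t=m/18 .
$$
Since $|w|_{p'}\ge(2m)^{-1/p}|w|_1$, a standard Gaussian $h$ satisfies $\omega_0(h)\gtrsim m^{1-1/p}$ with probability at least $1/2$. Taking this $h$ independent of $Z$,
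$$
\mathbb E\|Z\|^{1/2}\ge\mathbb E|h^\top Z|^{1/2}\ge\mathbb E\,\omega_0(h)^{1/2}\gtrsim m^{(1-1/p)/2}.
$$
Comparison with (9) gives $A\gtrsim m^{1/2-1/p}\asymp R_p(k,q)$. ∎

### 6.4. Proof of Theorem 3

Multiplying (1) by $G^{-1}$, we may assume $G=I_k$, so that $\omega=N$. The posterior is the law of $Y-W$, where $W$ is the sum of independent draws from $\pi$ and $\mathcal N(0,\Omega)$. If $x(h)$ denotes the $0.975$ quantile of $h^\top W$, then
$$
I_{0.05}(h)=[\,h^\top Y-x(h),\ h^\top Y+x(-h)\,].
$$

**Upper bound.** We use polynomial lifting, following Barvinok (2014). By Kiefer and Wolfowitz (1960), for any $n$-dimensional space of continuous functions on a compact set there is a probability measure $\nu$ with $\sup f^2\le n\int f^2d\nu$ for all $f$ in the space. Apply this to homogeneous polynomials of degree $d$ on $K$, for which $n\le(e(k+d)/d)^d$. After symmetrization we obtain a symmetric random vector $\zeta\in K$ with
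$$
\mathbb E(h^\top\zeta)^{2d}\ge\omega(h)^{2d}/n .
$$
Put $a=n^{1/(2d)}$. Since $|h^\top\zeta|\le\omega(h)$,
$$
\mathbb P\{|h^\top\zeta|\ge\omega(h)/(2a)\}\ge(1-4^{-d})/n\ge3/(4n).
$$

Let $\eta=1/(40n)$. Under the prior, draw $\mu$ from $\mathcal N(0,\tau^2I)$ with probability $0.05-\eta$, and set $\mu=6a\zeta$ otherwise. As $\tau\to\infty$, uniformly in $h$,
$$
\mathbb P\{|h^\top W|>2\omega(h)\}\ge(0.05-\eta)(1-o(1))+0.95\cdot\frac12\cdot\frac3{4n}.
$$
This exceeds $0.05$ for large $\tau$. By symmetry and (3), $x(h)=x(-h)\ge\ell_{0.05}(h)$, so the 95% intervals are valid. Also,
$$
\mathbb P\{|h^\top W|>(6a+t)\omega(h)\}\le0.05-\eta+e^{-t^2/2}.
$$
The price is therefore at most $6a+\sqrt{2\log(40n)}$. With $d=\lceil\sqrt{k/\log k}\,\rceil$, both terms are $\lesssim(k\log k)^{1/4}$.

**Lower bound.** At the least favorable $\mu$, coverage is at most $\Phi\big((x(h)-b(h))/\sigma(h)\big)$. Validity therefore implies $x(h)\ge\omega(h)$. In particular $\rho_{95}\ge1/2$, and we may assume that $k$ is large.

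Put $\beta=k^{1/4}$ and $n=\lfloor e^{\sqrt k}\rfloor$, and let $g$ be uniform on the unit sphere, independent of $W$. By the Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3), there are unit vectors $g_1,\dots,g_n$ whose empirical measure is within $O(\sqrt{k/n})$ of the law of $g$ on every half-space. Take $\Omega=I_k$ and $\mathcal C=\operatorname{conv}\{\pm\beta g_i\}$.

Suppose that a prior with valid 95% intervals has price at most $\beta/80$. By (3), $x(h)\le R\,\omega(h)$ with $R=\beta/20$. The spherical cap bound gives
$$
\mathbb P\{b(g)>2\}\le2ne^{-2k/\beta^2}\le2e^{-\sqrt k}.
$$
Outside this event $\omega(g)\le3$, so
$$
\mathbb P(g^\top W>3R)\le0.025+2e^{-\sqrt k}. \tag{10}
$$
On the other hand, $x(g_i)\ge\beta$, so $\mathbb P(g_i^\top W\ge\beta)\ge0.025$ for every $i$. Averaging over $i$ gives $\mathbb P(g^\top W\ge\beta)\ge0.025-O(\sqrt{k/n})$. Subtracting from (10),
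$$
\mathbb P(3R<g^\top W<\beta)\lesssim\sqrt k\,e^{-\sqrt k/2}. \tag{11}
$$

We show that the Gaussian component of $W$ makes this impossible. In law, $g^\top W=vt$, where $v=\|W\|/\sqrt k$ and $t$ is independent of $v$ with density proportional to $(1-t^2/k)^{(k-3)/2}$. For large $k$, this density is at least $e^{-t^2}/3$ when $t^2\le k/2$, and $\mathbb P(t>1)\ge0.15$.

By (10), $\mathbb P(v>3R)\le0.2$. By Anderson's inequality, $\mathbb P(v<1/2)\le\mathbb P(\chi_k^2<k/4)\to0$. Thus $v\in[1/2,3R]$ with probability at least $1/2$. For such $v$, every $t\in(3R/v,\,3R/v+1)$ satisfies $3R<vt<6R<\beta$ and $t\le6R+1\le\beta/2$. Hence
$$
\mathbb P(3R<g^\top W<\beta)\ge\tfrac16e^{-\sqrt k/4},
$$
which contradicts (11) for large $k$. ∎

### 6.5. Proof of Proposition 1

Put $w=G^{-\top}h$, normalize $\sigma(w)=1$, and let $t=b(w)=|B^\top w|_1$. The case $t=0$ is trivial. The posterior of $h^\top\theta-w^\top Y$ is the law of $z+W$, where $z$ is standard normal and $W$ is an independent Cauchy variable with scale $t/5$. Let $Q$ be the $0.95$ quantile of $|z+W|$, and let $x=\mathrm{cv}_{0.05}(t)$. We must show $x\le Q\le2.55x$.

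**Step 1: reduction of $Q\ge x$ to a scalar inequality.** Put $u(v)=\mathbb P(|z+v|>x)$ and $F=2\Phi(x)-1$. On $[0,\infty)$, the function $u'(v)=\phi(v-x)-\phi(v+x)$ is nonnegative, with integral $F$ and first moment $x$. The function $v\mapsto\mathbb P(|W|\le v)$ is concave. Jensen's inequality gives
$$
\mathbb P(|z+W|\le x)=\int_0^\infty u'(v)\,\mathbb P(|W|\le v)\,dv\le F\Big\{1-\frac2\pi\arctan\frac{tF}{5x}\Big\}.
$$
Since $\tan y\le1.003y$ on $[0,\pi/40]$, the right side is at most $0.95$ provided that
$$
t\ge\Psi(x):=7.88\,x\,\psi(F),\qquad \psi(F)=(F-0.95)/F^2 . \tag{12}
$$

**Step 2: proof of (12).** We have $\mathrm{cv}_{0.05}(0.36)<2.09$, because $\Phi(-1.73)+\Phi(-2.45)<0.0490$.

Suppose first that $t\le0.36$, so that $x\le2.09$. For $0\le v\le t$, we have $x-v\ge1.644$ and $x+v\ge1.959$. Hence
$$
u''(v)=(x-v)\phi(x-v)+(x+v)\phi(x+v)\le0.285 .
$$
Since $u'(0)=0$, it follows that $F-0.95=u(t)-u(0)\le0.1425t^2$. Thus $\Psi(x)\le2.61t^2\le t$.

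Now suppose that $t>0.36$. Since $\mathrm{cv}_{0.05}(t)-t$ is decreasing, $t\ge x-1.73$. Regard $F$ as a function of $x$, so that $F''=-xF'$. The function $\psi$ is increasing and concave on $[0.95,1]$. Therefore
$$
\Psi''(x)\le7.88\,\psi'(F)\,F'(x)\,(2-x^2)<0\qquad\text{for }x\ge\Phi^{-1}(0.975).
$$
Direct evaluation gives $\Psi(2.45)<0.71$, $1<\Psi'(2.45)<1.03$ and $\Psi'(2.5)<0.96$. So $\Psi(x)-x$ is maximized in $[2.45,2.5]$, and its maximum is below $-1.738$. This proves (12).

**Step 3: the length.** Let $c=\cot(\pi/40)<12.71$ and $a=ct/5$, so that $\mathbb P(W>a)=0.025$. With $f$ the density of $W$,
$$
\mathbb P(z+W>a+4)-\mathbb P(W>a)=\int_0^\infty\{f(a-v)\Phi(-4-v)-f(a+v)\Phi(4-v)\}\,dv .
$$
We have $f(a-v)/f(a+v)\le1+8c^2<1300$. Log-concavity of $\Phi$ gives
$$
\Phi(-4-v)/\Phi(4-v)\le\Phi(-4)/\Phi(4)<4\times10^{-5}.
$$
The integrand is therefore negative, and $Q\le a+4\le2.55(t+1.644)\le2.55x$. ∎

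### 6.6. Proof of Proposition 2

Use the coordinates $t=\sqrt T(\theta-\theta_0)$ and $v=\sqrt T\mu$. Let $\mathcal L_T(t,v)$ be the quasi-likelihood times the prior density of $\theta$ divided by its value at $\theta_0$. Set it to zero outside $\Theta$. By Assumption 1(i) and (iii), on events of probability arbitrarily close to one there are constants $c_1,c_2>0$ with
$$
\mathcal L_T(t,v)\le c_1\exp\{-c_2\|\sqrt T\,m(\theta_0+t/\sqrt T)-v\|^2\}.
$$
For every $v$, the set of $t$ on which the norm is at most $a$ has diameter at most $2a/c$. Hence $\int\mathcal L_T(t,v)\,dt$ is bounded uniformly in $v$. The region $\|v\|>a$ thus contributes at most a constant times $\pi(\|v\|>a)$.

For $\|v\|\le a$, we have the integrable bound $\mathcal L_T(t,v)\le c_1\exp\{-c_2(c\|t\|-a)_+^2\}$. The integrand of (2) at $Y=Y_T$ obeys bounds of both kinds as well. On compact sets of $(t,v)$, it differs from $\mathcal L_T$ by $o_p(1)$ uniformly, by Assumption 1(ii)–(iii).

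The two integrands therefore differ by $o_p(1)$ in $L_1(dt\otimes\pi)$. The normalizing constant of (2) is positive and continuous in $Y$, and $Y_T=O_p(1)$. Normalizing and integrating out $v$ completes the proof. ∎
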